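# Horizon-Free Learning of Approximate Information States for Worst-Case Control of Stable Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how much output data is needed to learn a control strategy with a worst-case guarantee in a partially observed system. We consider stable linear systems of order $n$ with unknown dynamics, an unknown convex disturbance set, and nondegenerate sensor noise. We show that the ranges of filtered outputs over short windows determine the output range over every horizon. Suppose that training disturbances come within $\eta$ of each supporting hyperplane of their set with conditional probability at least $\kappa\eta^\alpha$, for known $\kappa,\alpha$. Then one trajectory of length $\tilde O(\epsilon^{-(4n+1)\alpha}+\epsilon^{-2})$ yields a model whose optimal strategies lose at most $\epsilon$ in the worst case, for every horizon and every 1-Lipschitz cost. For controllable and observable systems with observability index $\nu$, the first exponent improves to $(2\nu+1)\alpha$, and we prove that it cannot be lowered for any such system. In contrast, finite systems with $O(\log T)$ hidden states can require $2^T/3$ episodes for a horizon $T$.

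## I. Introduction

An agent in a safety-critical application often needs a bound on its cost that holds for every admissible disturbance. When the state is only partially observed, the agent also needs a summary of its past observations on which to base its actions. Given a model, the set of states consistent with those observations is such a summary, called an *information state* [2].

Dave, Venkatesh, and Malikopoulos [1] introduced *approximate information states* for this non-stochastic setting and proposed to learn them from output data. Their procedure pools trajectories with a common history to estimate which outputs can follow that history. Their example uses $3\times10^7$ trajectories for horizons of at most eight steps, and they give no bound on the amount of data required.

The difficulty is specific to worst-case control. An expected cost is insensitive to rare histories. A worst-case cost can be decided by a long run of extreme disturbances, whose probability is exponentially small in its length. A learner must either wait for such runs or infer their effects without seeing them.

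In this paper, we show that this inference is possible in stable linear systems with convex disturbance sets. For a controllable system with observability index $\nu$, runs of $2\nu+1$ extreme disturbances carry all the information needed for every horizon. We also show that no learner can avoid waiting for runs of that length, and that a small state space alone does not make the inference possible.

### A. Related Work

*1) Control theory:* Support functions have long been used to propagate ranges through known linear models [3]. For noise-free systems, the fundamental lemma of Willems et al. [4] recovers all trajectories from one sufficiently exciting record. Our Theorem 1 is a counterpart for the range of a disturbed output.

Set-membership identification has convergence guarantees when the noise approaches its bounds [5], including finite-sample rates for fully observed systems [6]. With output data, Lauricella and Fagiano [7] obtain infinite-horizon bounds on the simulation error, and reachset-conformant identification fits disturbance sets to recorded outputs [8]. Finite-window abstractions [9] can also be built from samples [10]. To our knowledge, no earlier result bounds the data needed to approach the optimal worst-case cost when the state is hidden and the disturbance set is unknown.

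*2) Learning theory:* Stochastic approximate information states were developed in [11]. Sample complexity bounds for expected costs are known under revealing observations [12] and for finite-window policies [13]. They do not cover histories of negligible probability.

A convex set can be estimated from direct samples at the rate $(\log N/N)^{1/\alpha}$ under a condition like our Assumption 2 [14]. Additive Gaussian noise makes the rate logarithmic [15]. In our problem, each disturbance is obscured by its neighbors in time, whose range is also unknown. We separate them by subtracting support functions, much as Kotlarski [16] separated independent summands using characteristic functions.

### B. Contributions and Organization

This paper makes four contributions.

1. We give a deterministic condition under which one record determines the infinite-horizon output range of a stable linear system with a convex disturbance set (Theorem 1).
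2. We construct an approximate information state whose performance loss and sample complexity are independent of the horizon, under Assumptions 1–2 (Theorems 2–3).
3. We prove a lower bound for every stable, observable system (Theorem 4). When the system is also controllable and $\alpha\ge1$, the sample complexity is therefore $\epsilon^{-(2\nu+1)\alpha}$ up to one logarithmic factor.
4. We prove a lower bound for finite systems that is doubly exponential in the number of hidden states (Theorem 5).

Section II formulates the problem. Section III recovers output ranges from short windows, and Section IV uses them for control and learning. Section V presents the lower bounds, and Section VI concludes.

## II. Modeling Framework

### A. Preliminaries

**1) Ranges:** We write $|\cdot|$ for the Euclidean norm. For a sequence $d=(d_t)_{t\in\mathbb Z}$ in $\mathbb R^p$, let $\|d\|_\infty=\sup_t|d_t|$, and let $\mathbb B$ be the unit ball of this norm. A *range* is a nonempty, bounded, convex set of sequences that is closed under coordinatewise convergence. We write $\mathcal H$ for the Hausdorff distance in $\|\cdot\|_\infty$.

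**2) Support Functions:** A *test* is a finitely supported sequence $\theta$, with $\|\theta\|_1=\sum_t|\theta_t|$ and $\langle\theta,d\rangle=\sum_t\theta_t\cdot d_t$. The support function of $\mathcal S$ is $h_{\mathcal S}(\theta)=\sup_{d\in\mathcal S}\langle\theta,d\rangle$, and we use the same notation in Euclidean spaces. Ranges are compact in the product topology, so the separation theorem gives
$$\mathcal H(\mathcal S,\mathcal S')=\sup_{\|\theta\|_1\le1}|h_{\mathcal S}(\theta)-h_{\mathcal S'}(\theta)|.\tag{1}$$

**3) Filters:** Let $\sigma$ be the unit delay. A *filter* is an operator $P=\sum_{j\ge0}P_j\sigma^j$ with $\|P\|:=\sum_j\|P_j\|<\infty$. Filters map ranges to ranges, and $\mathcal H(P\mathcal S,P\mathcal S')\le\|P\|\,\mathcal H(\mathcal S,\mathcal S')$.

**4) Notation:** The test $\theta_{a:b}$ equals $\theta$ at times $a,\dots,b$ and is zero elsewhere. In the upper bounds, constants in $O(\cdot)$ depend only on the dimensions and on the known parameters $R,\gamma,\kappa,\alpha$ introduced below.

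### B. Problem Formulation

We consider the system
$$x_{t+1}=Ax_t+Bu_t+w^x_t,\qquad y_t=Cx_t+w^y_t,$$
with $x_t\in\mathbb R^n$, $y_t\in\mathbb R^p$, and $u_t\in[-1,1]^m$. The disturbances $w_t=(w^x_t,w^y_t)$ are independent uncertain variables, as in [1]. That is, every sequence with values in a set $\mathcal W\subset\mathbb R^{n+p}$ is admissible.

The system runs without control from the remote past until time $0$. Thus,
$$y=Gu+d,\qquad G=\sum_{j\ge1}CA^{j-1}B\sigma^j,\qquad d_t=w^y_t+\sum_{j\ge1}CA^{j-1}w^x_{t-j}.\tag{2}$$
We call the set $\mathcal D$ of all such sequences $d$ the *output range*.

At each $t\ge0$, the agent observes $\Gamma y_t$, for a given matrix $\Gamma$, and then selects $u_t$. A strategy $\boldsymbol g$ is any deterministic rule for doing so from the observations so far. The cost $c_t\ge0$ is a given function of $(y_0,\dots,y_t,u_0,\dots,u_t)$ that is 1-Lipschitz in the outputs for $\|\cdot\|_\infty$. For a horizon $T\le\infty$, the worst-case instantaneous cost and its optimal value are
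$$\mathcal J(\boldsymbol g)=\sup_{d\in\mathcal D}\ \sup_{0\le t\le T}c_t,\qquad\mathcal J^*=\inf_{\boldsymbol g}\mathcal J(\boldsymbol g).$$

The learner knows none of $A,B,C,\mathcal W$. It receives one training record $(y_t,u_t)$, $t=0,\dots,N-1$.

**Problem 1.** Given $\epsilon,\delta\in(0,1/2)$, use the record to find a strategy $\hat{\boldsymbol g}$ and a number $\hat J$ such that, with probability at least $1-\delta$,
$$\mathcal J(\hat{\boldsymbol g})\le\hat J\le\mathcal J^*+\epsilon.$$

**Assumption 1.** The order $n$ and constants $R\ge1$, $\gamma\in(0,1)$ are known, with $\|A^j\|\le R\gamma^j$ for all $j\ge0$ and $\|B\|,\|C\|\le R$. The set $\mathcal W$ is convex, compact, and contained in the ball of radius $R$. For some $\bar w$, it contains $\{(\bar w^x,v):|v-\bar w^y|\le1/R\}$.

**Assumption 2.** There are known $\kappa,\alpha>0$ such that the training disturbances satisfy
$$\mathbb P\big(\xi\cdot w_t\ge h_{\mathcal W}(\xi)-\eta\ \big|\ w_s,\ s<t\big)\ge\kappa\eta^\alpha\tag{3}$$
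for all $t\ge0$, all unit vectors $\xi$, and all $\eta\in(0,1]$. The training inputs are independent, uniform on $\{-1,1\}^m$, and independent of the disturbances.

Condition (3) holds with $\alpha=n+p$ when $\mathcal W$ has nonempty interior and each conditional law dominates a fixed multiple of the uniform law on $\mathcal W$. It requires neither stationarity nor statistical independence.

**Remark 1.** The probability in Problem 1 refers only to the training record. The resulting guarantee covers every admissible disturbance sequence. The matrix $\Gamma$ allows costs to depend on outputs that are recorded in training but hidden in operation.

## III. Output Ranges from Short Windows

In this section, we recover $\mathcal D$ without any probabilistic assumption. We first treat moving averages and then reduce the general case to them.

### A. Moving Averages

For a nonempty compact convex set $\mathcal K\subset(\mathbb R^p)^{r+1}$, the *moving average of order $r$* generated by $\mathcal K$ is the range
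$$\mathcal Z=\Big\{z:\ z_t=\sum_{j=0}^rk^j_{t-j},\quad k_s=(k^0_s,\dots,k^r_s)\in\mathcal K\ \text{for all }s\Big\}.$$
Each $k_s$ can be chosen freely, so
$$h_{\mathcal Z}(\theta)=\sum_sh_{\mathcal K}(\theta_s,\dots,\theta_{s+r}).\tag{4}$$
Different sets $\mathcal K$ can generate the same range, so $\mathcal K$ cannot be identified from outputs. The next identity avoids it.

**Lemma 1.** *For a moving average $\mathcal Z$ of order $r$ and any test $\theta$,*
$$h_{\mathcal Z}(\theta)=\sum_t\big[h_{\mathcal Z}(\theta_{t-r:t})-h_{\mathcal Z}(\theta_{t-r:t-1})\big].\tag{5}$$
*Consequently, let $\mathcal Z'$ be another moving average of order $r$. If $|h_{\mathcal Z}(\theta)-h_{\mathcal Z'}(\theta)|\le\eta\|\theta\|_1$ for all tests supported on one window of $r+1$ consecutive times, then $\mathcal H(\mathcal Z,\mathcal Z')\le(2r+1)\eta$.*

*Proof.* Expand $h_{\mathcal Z}(\theta_{-\infty:t})-h_{\mathcal Z}(\theta_{-\infty:t-1})$ using (4). The two tests differ only at time $t$, so all terms cancel except those with $t-r\le s\le t$. The remaining terms involve no entry before time $t-r$. Thus, the difference equals the bracket in (5), and summing over $t$ proves (5).

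Both ranges are shift invariant, so the hypothesis holds on every window. Applying (5) to both gives
$$|h_{\mathcal Z}(\theta)-h_{\mathcal Z'}(\theta)|\le\eta\sum_t\big(\|\theta_{t-r:t}\|_1+\|\theta_{t-r:t-1}\|_1\big)=(2r+1)\eta\|\theta\|_1.$$
The result follows from (1). ∎

**Remark 2.** The subtraction in (5) extracts more than we obtain by using windows as constraints. Take $A=0$, $C=1$, and $\mathcal W=\{|w^x|\le1,\ |w^x+w^y|\le1\}$. Then $d_t=w^x_{t-1}-w^x_t+e_t$ with $|e_t|\le1$. Every window of length $k$ of the constant sequence $1+2/k$ is feasible. Yet this sequence is at distance at least $2/k$ from $\mathcal D$, whose elements have long-run averages at most $1$. A model that accepts all sequences with feasible windows thus needs $k\ge2/\epsilon$ for accuracy $\epsilon$. Lemma 1 determines $\mathcal D$ exactly from windows of two outputs.

### B. Fitting a Range to Data

To reduce (2) to a moving average, we use parity relations [17]. For $P=I+P_1\sigma+\dots+P_r\sigma^r$, let
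$$E(P)=\sum_{j=0}^rP_jCA^{r-j},\qquad P_0=I.$$
This matrix measures how much of the state survives the filter.

Given a strictly causal estimate $\hat G$ of $G$, let $\hat d=y-\hat Gu$ on the record. For a test supported on $\{0,\dots,\ell-1\}$, define the empirical support function
$$\hat h_P(\theta)=\max_{r\le s\le N-\ell}\ \sum_{i=0}^{\ell-1}\theta_i\cdot(P\hat d)_{s+i}.$$
The *misfit* $\Delta_\ell(P,\mathcal Z)$ of a moving average $\mathcal Z$ is the supremum of $|h_{\mathcal Z}(\theta)-\hat h_P(\theta)|$ over such tests with $\|\theta\|_1\le1$.

**Definition 1.** The record is *$(L,\eta)$-exciting* if, for all $\xi_0,\dots,\xi_{L-1}\in\mathbb R^{n+p}$, there is an $s\in\{0,\dots,N-L\}$ such that
$$\xi_i\cdot w_{s+i}\ge h_{\mathcal W}(\xi_i)-\eta|\xi_i|,\qquad i=0,\dots,L-1.$$

**Lemma 2.** *Under Assumption 1, let $P$ be as above with $r\le n$ and $\|P\|=O(1)$. There is a moving average $\mathcal Z_P$ of order $r$ with $\mathcal H(P\mathcal D,\mathcal Z_P)=O(\|E(P)\|)$. If $\|E(P)\|\le\eta$, $\|\hat G-G\|\le\eta$, and the record is $(r+\ell,\eta)$-exciting, then $\Delta_\ell(P,\mathcal Z_P)=O(\eta)$.*

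*Proof.* Let $x^\circ_t=\sum_{j\ge1}A^{j-1}w^x_{t-j}$, whose norm is $O(1)$. For $0\le j\le r$, the output $d_{t-j}$ equals $CA^{r-j}x^\circ_{t-r}$ plus a linear function of $w_{t-r},\dots,w_{t-j}$. Hence, for matrices $F_j$ of norm $O(1)$,
$$(Pd)_t=z_t+E(P)x^\circ_{t-r},\qquad z_t:=\sum_{j=0}^rF_jw_{t-j}.$$
The first claim follows with $\mathcal Z_P$ generated by $\{(F_0w,\dots,F_rw):w\in\mathcal W\}$.

For the second claim, note that $|(P\hat d)_t-z_t|=O(\eta)$ on the record. With $\xi_i=\sum_jF_j^\top\theta_{i+j}$, we have
$$\sum_{i=0}^{\ell-1}\theta_i\cdot z_{s+i}=\sum_{i=-r}^{\ell-1}\xi_i\cdot w_{s+i}\le\sum_{i=-r}^{\ell-1}h_{\mathcal W}(\xi_i)=h_{\mathcal Z_P}(\theta).$$
By Definition 1, some $s\in\{r,\dots,N-\ell\}$ attains this bound to within $\eta\sum_i|\xi_i|=O(\eta)\|\theta\|_1$. ∎

When no suitable filter is available, we fit one as well. Let $\mathcal A$ be the set of real scalar filters $\prod_{i=1}^n(1-\lambda_i\sigma)$ with complex $|\lambda_i|\le\gamma$. Each $a\in\mathcal A$ satisfies $\|a\|\le2^n$ and $\|a^{-1}\|\le(1-\gamma)^{-n}$.

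**Theorem 1.** *Let Assumption 1 hold and let $\|\hat G-G\|\le\eta$. Then $\hat{\mathcal D}:=P^{-1}\mathcal Z$ satisfies $\mathcal H(\hat{\mathcal D},\mathcal D)=O(\eta)$ in each of the following cases.*

*1) The filter $P$ is given, with $r\le n$, $\|P\|,\|P^{-1}\|\le R$, and $\|E(P)\|\le\eta$. The record is $(2r+1,\eta)$-exciting. The range $\mathcal Z$ minimizes $\Delta_{r+1}(P,\cdot)$ to within $\eta$ among moving averages of order $r$.*

*2) The record is $(4n+1,\eta)$-exciting. The pair $(P,\mathcal Z)$ minimizes $\Delta_{3n+1}$ to within $\eta$ among filters in $\mathcal A$ and moving averages of order $r=n$.*

*Proof.* 1) By Lemma 2, $\mathcal Z_P$ has misfit $O(\eta)$, and thus so does $\mathcal Z$. Their support functions agree to within $O(\eta)\|\theta\|_1$ on a window of length $r+1$. Lemma 1 gives $\mathcal H(\mathcal Z,\mathcal Z_P)=O(\eta)$. Hence $\mathcal H(\mathcal Z,P\mathcal D)=O(\eta)$, and we apply $P^{-1}$.

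2) Write $P=a$, and let $a_*=\det(I-\sigma A)\in\mathcal A$. The Cayley–Hamilton theorem gives $E(a_*)=0$. By Lemma 2, $\mathcal Z_*:=a_*\mathcal D$ is a moving average of order $n$ with $\Delta_{3n+1}(a_*,\mathcal Z_*)=O(\eta)$. Thus $\Delta_{3n+1}(a,\mathcal Z)=O(\eta)$ as well.

The fitted filter $a$ need not be close to $a_*$. We therefore compare $a_*\mathcal Z$ and $a\mathcal Z_*$, which are both moving averages of order $2n$. Let $\theta$ be supported on $\{n,\dots,3n\}$ with $\|\theta\|_1\le1$, and write $(a^\top\theta)_i=\sum_ja_j\theta_{i+j}$. The tests $a^\top\theta$ and $a_*^\top\theta$ are supported on $\{0,\dots,3n\}$. Scalar filters commute, so
$$\hat h_a(a_*^\top\theta)=\max_s\sum_i\theta_i\cdot(aa_*\hat d)_{s+i}=\hat h_{a_*}(a^\top\theta).$$
The left side is within $O(\eta)$ of $h_{\mathcal Z}(a_*^\top\theta)=h_{a_*\mathcal Z}(\theta)$. Likewise, the right side is within $O(\eta)$ of $h_{a\mathcal Z_*}(\theta)$. Lemma 1 gives $\mathcal H(a_*\mathcal Z,a\mathcal Z_*)=O(\eta)$. Applying $(aa_*)^{-1}$ completes the proof. ∎

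## IV. Approximate Information States

In this section, we turn the fitted range into a model for control. We bound the resulting loss in Subsection IV-A and the required data in Subsection IV-B.

**Definition 2.** Let $\hat{\mathcal D}=P^{-1}\mathcal Z$, where $\mathcal Z$ is generated by $\mathcal K$. The *surrogate system* with margin $\eta$ is
$$y=\hat Gu+e+b,\qquad e\in\hat{\mathcal D},\quad\|b\|_\infty\le(1+\sqrt m)\eta.$$
We denote its worst-case cost by $\hat{\mathcal J}$. It has the realization
$$e_t=\zeta^1_t+k^0_t,\qquad\zeta^j_{t+1}=\zeta^{j+1}_t-P_je_t+k^j_t,\quad j=1,\dots,r,$$
with $k_t\in\mathcal K$ and $\zeta^{r+1}_t=0$. For $\hat G$ of degree $M$, the *approximate information state* $\hat\Pi_t$ consists of the last $M$ actions and the conditional range of $(\zeta_t,k_t,b_t)$ in the surrogate.

For costs that depend only on $(y_t,u_t)$, the variable $\hat\Pi_t$ is an exact information state of the surrogate [2], [1, Subsection III-C]. It is updated recursively, and for finite $T$ it can be used in the dynamic program of [1]. Costs that involve past variables are handled by adding them to the state.

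We do not claim that $\hat\Pi_t$ meets the stepwise conditions of [1, Definition 2]. Instead, we bound the loss directly, which avoids an accumulation of errors over time.

### A. Performance Guarantee

**Theorem 2.** *Let Assumption 1 hold, with $\|\hat G-G\|\le\eta$ and $\mathcal H(\hat{\mathcal D},\mathcal D)\le\eta$ for some $\eta>0$. For every horizon, every $\Gamma$, and all 1-Lipschitz costs, the surrogate with margin $\eta$ satisfies*
$$\mathcal J(\boldsymbol g)\le\hat{\mathcal J}(\boldsymbol g)\ \text{ for all }\boldsymbol g,\qquad\inf_{\boldsymbol g}\hat{\mathcal J}(\boldsymbol g)\le\mathcal J^*+O(\eta).$$

*Proof.* Any trajectory of the true system satisfies
$$y-\hat Gu=d+(G-\hat G)u\in\hat{\mathcal D}+(1+\sqrt m)\eta\,\mathbb B.$$
It is therefore a trajectory of the surrogate under the same strategy, which proves the first claim.

Conversely, any trajectory of the surrogate satisfies $y-Gu\in\mathcal D+\eta'\mathbb B$, where $\eta'=2(1+\sqrt m)\eta$. Let $\bar d$ be the sequence generated by the constant disturbance $\bar w$. By Assumption 1, $\bar d+R^{-1}\mathbb B\subset\mathcal D$. Convexity then gives
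$$d':=\frac{(y-Gu)+R\eta'\bar d}{1+R\eta'}\in\frac{\mathcal D+R\eta'(\bar d+R^{-1}\mathbb B)}{1+R\eta'}\subset\mathcal D.$$
Set $y'=Gu+d'$. Then $\|y-y'\|_\infty=R\eta'\|d'-\bar d\|_\infty=O(\eta)$. Moreover, $\Gamma y'_t$ is a function of $\Gamma y_t$ and the past actions.

Given any strategy $\boldsymbol g$, let $\boldsymbol g'$ apply $\boldsymbol g$ to the observations $\Gamma y'_t$. When $\boldsymbol g'$ controls the surrogate, $(y',u)$ is a trajectory of the true system under $\boldsymbol g$. The costs are 1-Lipschitz, so $\hat{\mathcal J}(\boldsymbol g')\le\mathcal J(\boldsymbol g)+O(\eta)$. Taking the infimum over $\boldsymbol g$ proves the second claim. ∎

The strategy $\boldsymbol g'$ uses the true model, but it serves only to bound the optimal value of the surrogate.

### B. Learning from One Trajectory

The *observability index* $\nu$ of an observable pair $(A,C)$ is the least integer such that the rows of $C,CA,\dots,CA^{\nu-1}$ span $\mathbb R^n$. Such a pair has a deadbeat gain $\Lambda$ with $(A-\Lambda C)^\nu=0$ [18]. The filter
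$$P^\circ=I-\sum_{j=1}^\nu C(A-\Lambda C)^{j-1}\Lambda\sigma^j$$
has $E(P^\circ)=C(A-\Lambda C)^\nu=0$. Its inverse is the filter $I+\sum_{j\ge1}CA^{j-1}\Lambda\sigma^j$.

**Assumption 3.** The pair $(A,C)$ is observable with known index $\nu$, and $(A,B)$ is controllable. The constant $R$ also bounds $\|P^\circ\|$, $\|(P^\circ)^{-1}\|$, and the norm of a right inverse of $[B,AB,\dots,A^{n-1}B]$.

**Theorem 3.** *Let Assumptions 1–2 hold. Set $L=4n+1$, or $L=2\nu+1$ if Assumption 3 also holds. A record of length*
$$N=O\Big(\epsilon^{-L\alpha}\log\frac1{\epsilon\delta}+\epsilon^{-2}\log^3\frac1{\epsilon\delta}\Big)$$
*suffices to construct a surrogate with the following property. With probability at least $1-\delta$, simultaneously for all $T\le\infty$, all $\Gamma$, and all 1-Lipschitz costs, every $(\epsilon/2)$-optimal strategy $\hat{\boldsymbol g}$ of the surrogate satisfies*
$$\mathcal J(\hat{\boldsymbol g})\le\hat{\mathcal J}(\hat{\boldsymbol g})\le\mathcal J^*+\epsilon.$$

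*Proof.* Let $\eta$ be a sufficiently small constant multiple of $\epsilon$. By Lemmas 3 and 4 in Appendix A, with probability at least $1-\delta$, the record is $(L,\eta)$-exciting and $\|\hat G-G\|\le\eta$. For $L=4n+1$, the second case of Theorem 1 gives $\mathcal H(\hat{\mathcal D},\mathcal D)=O(\eta)$.

Under Assumption 3, select any $P=I+P_1\sigma+\dots+P_\nu\sigma^\nu$ with $\|P\|,\|P^{-1}\|\le R$ and
$$\Big\|\sum_{j=0}^\nu P_j\hat G_{\nu-j+i}\Big\|\le R\eta,\qquad i=1,\dots,n.$$
Since $\sum_jP_jG_{\nu-j+i}=E(P)A^{i-1}B$, the filter $P^\circ$ qualifies. Any qualifying filter has $\|E(P)A^{i-1}B\|\le2R\eta$ for $i=1,\dots,n$, so controllability gives $\|E(P)\|=O(\eta)$. The first case of Theorem 1, with $\eta$ enlarged by a constant, again gives $\mathcal H(\hat{\mathcal D},\mathcal D)=O(\eta)$.

In both cases, we apply Theorem 2 with a margin of order $\eta$. The event used here does not depend on the horizon, on $\Gamma$, or on the costs. ∎

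**Remark 3.** The bound with $L=4n+1$ covers hidden modes that the agent cannot influence. Both bounds concern data only. Optimizing over strategies in the surrogate is a known-model problem that can still be computationally hard.

## V. Lower Bounds

In this section, we first show that the exponent $(2\nu+1)\alpha$ cannot be lowered. We then show that Theorem 3 has no analogue for finite systems with the number of states in place of $n$.

### A. Linear Systems

A learner could use the frequencies of outputs as well as their extremes. The next result shows that this does not improve the exponent.

**Theorem 4.** *Fix any $(A,B,C)$ with $A$ stable and $(A,C)$ observable with index $\nu$, any $\Gamma$, and any $\alpha>0$. There exist $R,\kappa,c>0$ and a 1-Lipschitz cost with horizon $2\nu+1$ such that the following holds for all small $\epsilon$. Any learner that returns an $\epsilon$-optimal strategy with probability at least $2/3$ whenever Assumption 1 and (3) hold needs*
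$$N\ge c\,\epsilon^{-(2\nu+1)\alpha}.$$
*This remains true if the learner knows $A,B,C$ and selects its inputs adaptively, and if the recorded disturbances are i.i.d.*

*Proof.* We construct two disturbance sets that need different strategies but produce nearly the same data. Let $\tau_v$ denote translation of a measure by $v$, and let $\|\cdot\|_{\rm TV}$ be the total variation norm. Constants in this proof may depend on $A,B,C,\alpha$.

*1) Equivalent shifts.* Choose $e\ne0$ with $CA^ie=0$ for $0\le i\le\nu-2$. Then $CA^{\nu-1}e\neq0$. Define
$$v_0=(e,0),\qquad v_j=(A^je,\ CA^{j-1}e),\quad j=1,\dots,\nu.$$
For every $j=0,\dots,\nu$, adding $v_j$ to $w_{s+j}$ has the same effect on $d$. It adds $CA^{i-1}e$ to $d_{s+i}$ for all $i\ge\nu$ and changes nothing else. Thus, for $j=1,\dots,\nu$:

- a shift of $w_t$ by $v_0$ is equivalent to a shift of $w_{t+j}$ by $v_j$;
- a shift of $w_t$ by $v_\nu$ is equivalent to a shift of $w_{t-j}$ by $v_{\nu-j}$.

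The vectors $v_0,v_\nu$ are linearly independent, so we can choose $\xi$ with $\xi\cdot v_0=\xi\cdot v_\nu=1$.

*2) A base law.* Let $\mathcal W_0\subset\mathbb R^{n+p}$ be a unit cube that has a facet with outer normal $\xi$, and let $o$ be the center of that facet. Take three independent variables: a uniform vertex $V$, a point $Z$ with a smooth density supported inside $\mathcal W_0$, and a scalar $S\in[0,1]$ with $\mathbb P(S\le s)=s^\alpha$. Let $\mu$ be the law of $V+S(Z-V)$. Every linear function is maximized at a vertex, so $\mu$ satisfies (3) for some $\kappa>0$.

Fix an integer $q>\alpha$ and a small $\rho>0$. Given $V$ and $S=s$, the law has a fixed smooth density rescaled by $s$. Its $q$-th difference with a step of size $O(\rho)$ has norm $O(\min\{1,(\rho/s)^q\})$. Integrating over $S$ gives
$$\|(1-\tau_{-\rho v_j})^q\mu\|_{\rm TV}=O(\rho^\alpha),\qquad j=0,\dots,\nu.\tag{6}$$

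*3) Two alternatives.* Consider the signed measure
$$\chi=\rho^\alpha(1-\tau_{-\rho v_0})^{q\nu}(1-\tau_{-\rho v_\nu})^{q\nu}\,\delta_{o+\rho v_0},$$
where $\delta_v$ is a unit atom at $v$. Its atoms lie at $o+\rho((1-i)v_0-jv_\nu)$ for $0\le i,j\le q\nu$. The atom at $o+\rho v_0$ has mass $+\rho^\alpha$. For small $\rho$, all the others lie in $\mathcal W_0$. The positive and negative parts $\chi^\pm$ have a common mass $\beta=O(\rho^\alpha)$. Define
$$\mu_0=(1-\beta)\mu+\chi^-,\qquad\mu_1=(1-\beta)\mu+\chi^+,\qquad\mathcal W_1=\operatorname{conv}(\mathcal W_0\cup\{o+\rho v_0\}).$$

Both laws satisfy (6), because they are within $O(\rho^\alpha)$ of $\mu$. Each $\mu_i$ also satisfies (3) on $\mathcal W_i$, with $\kappa$ independent of $\rho$. The only case to check is a direction that is maximized at the new vertex. For $\eta\le2\rho|v_0|$, the atom at that vertex suffices. For larger $\eta$, the event in (3) contains the corresponding event for $\mathcal W_0$ with $\eta/2$.

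In scenario $i$, the disturbance set is $\mathcal W_i$ and the training disturbances are independent. They have law $\mu_i$ at times $0,\dots,N-1$ and law $\mu_0$ at all other times.

*4) The data are close.* Change the law of $w_t$ from $\mu_0$ to $\mu_1$ for one $t$ at a time. Each change alters the law of $(d_0,\dots,d_{N-1})$ by the image, under the linear map (2), of a product measure with the factor $\chi$ at time $t$.

By Step 1, we can move $q$ of the difference operators in $\chi$ to each of the $2\nu$ times $t\pm1,\dots,t\pm\nu$ without changing this image. The factor at time $t$ then has norm $\rho^\alpha$. By (6), each of its $2\nu$ neighbors has norm $O(\rho^\alpha)$. Summing over $t$, the two laws of the data differ in total variation by
$$O\big(N\rho^{(2\nu+1)\alpha}\big).\tag{7}$$
The record of an adaptive learner is a function of $(d_0,\dots,d_{N-1})$ and its own randomness, so (7) applies to it as well.

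*5) The optimal strategies differ.* Let $T=2\nu+1$. For a test supported on $\{1,\dots,T\}$, define $\lambda_{T+1}=0$ and $\lambda_t=A^\top\lambda_{t+1}+C^\top\theta_t$. Then
$$\langle\theta,d\rangle=\sum_{t\le T}(\lambda_{t+1},\theta_t)\cdot w_t.$$
By observability, the backward recursion can reach any vector in $\nu$ steps. We can thus choose $\theta$ so that $(\lambda_{\nu+2},\theta_{\nu+1})=\xi$ and $\lambda_1=0$. Then $\langle\theta,d\rangle$ depends only on $w_1,\dots,w_T$. Write its maximum in scenario $i$ as $H+g_i$, with $g_0=0$. Since $\mathcal W_0\subset\mathcal W_1$ and $h_{\mathcal W_1}(\xi)=h_{\mathcal W_0}(\xi)+\rho$, we have $g_1\ge\rho$.

Let $s$ be the first coordinate of $u_0$. Set $c_t=0$ for $t<T$ and
$$c_T=\|\theta\|_1^{-1}\max\{1+\langle\theta,y-Gu\rangle-H-s,\ 1+s\}.$$
This cost is 1-Lipschitz in the outputs and does not depend on $\rho$. Given any feasible $y_0$, its worst case in scenario $i$ is $(1+g_i/2+|s-g_i/2|)/\|\theta\|_1$.

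Take $\rho=5\|\theta\|_1\epsilon$ and a value of $y_0$ that is feasible in both scenarios. An $\epsilon$-optimal strategy in scenario $i$ must respond with $|s-g_i/2|\le\rho/5$. No strategy does so for both $i$. A successful learner therefore distinguishes the scenarios with probability at least $2/3$, and (7) gives the result. ∎

### B. Finite Systems

In a finite system, the counterpart of (3) is that every feasible transition has a probability bounded from below. The output law of a finite hidden Markov model is determined by words whose length is linear in the number of states [19]. One might therefore expect a singly exponential bound, as in Theorem 3. This expectation fails.

**Theorem 5.** *For every $k\ge1$ and $T=2^k$, there are two time-invariant systems with $O(k)$ states, actions, and observations, and with costs in $\{0,1\}$, such that:*

*1) in training, every feasible initial state and transition has probability at least $1/(16k)$;*

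*2) each system has optimal worst-case cost $0$ over the horizon $T$;*

*3) a learner that returns an optimal strategy with probability at least $2/3$ in each system needs at least $2^T/3$ episodes.*

The proof uses two classical devices: a small automaton that detects faults in an exponentially long word [20], and the encoding of signed weights by probabilities [21].

*Proof.* A *word* is a string over $\{1,\dots,k\}$ followed by the terminator $k+1$. Let $\mathsf w^*$ be the word of length $2^k$ whose $j$-th letter is one plus the exponent of $2$ in $j$.

*1) A weighted automaton.* Let $\beta_i=2^{-2^i}$. The automaton has a final state $\mathsf E$ and states $\mathsf S_i,\mathsf T_i,\mathsf G_i$ for $i=1,\dots,k$. Its edges are as follows.

| From | Letter | To | Weight |
|---|---|---|---|
| $\mathsf S_i$ | $<i$ | $\mathsf S_i$ | $1$ |
| $\mathsf S_i$ | $i$ | each $\mathsf S_j$ with $j<i$ | $\beta_{i-1}$ |
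| $\mathsf S_i$ | $i$ | $\mathsf T_i$ | $\beta_i$ |
| $\mathsf S_i$ | $>i$ | $\mathsf E$ | $\beta_{i-1}-\beta_i$ |
| $\mathsf T_i$ | $<i$ | $\mathsf T_i$ | $1$ |
| $\mathsf T_i$ | $i$ | $\mathsf E$ | $1$ |
| $\mathsf T_i$ | $i$ | $\mathsf G_i$ | $-1$ |
| $\mathsf G_i$ | $\le i$ | $\mathsf G_i$ | $1$ |
| $\mathsf G_i$ | $>i$ | $\mathsf E$ | $1$ |
| $\mathsf E$ | any | $\mathsf E$ | $1/2$ |

Let $\phi(\cdot,\mathsf w)$ be the sum, over paths to $\mathsf E$ that read $\mathsf w$, of the products of their weights. For $0\le i\le k$, let $f_i(\mathsf w)=2^{-l}$, where $l$ counts the letters after the first letter greater than $i$. Inspecting the first letter that is at least $i$ gives $\phi(\mathsf G_i,\cdot)=f_i$ and $\phi(\mathsf T_i,\cdot)=f_{i-1}-f_i$.

We claim that $\phi(\mathsf S_i,\cdot)=\beta_{i-1}f_{i-1}-\beta_if_i$. Let $\mathsf w'$ be the part of $\mathsf w$ after its first letter that is at least $i$. If this letter exceeds $i$, the claim is immediate. Otherwise, induction on $i$ and $\beta_0f_0(\mathsf w')=2^{-|\mathsf w'|}$ give
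$$\phi(\mathsf S_i,\mathsf w)=\beta_{i-1}\big(2^{-|\mathsf w'|}-\beta_{i-1}f_{i-1}(\mathsf w')\big)+\beta_i\big(f_{i-1}(\mathsf w')-f_i(\mathsf w')\big).$$
Since $\beta_i=\beta_{i-1}^2$, this equals $\beta_{i-1}f_{i-1}(\mathsf w)-\beta_if_i(\mathsf w)$. Summing over $i$,
$$\sum_{i=1}^k\phi(\mathsf S_i,\mathsf w)=2^{-|\mathsf w|}-2^{-T}.\tag{8}$$

No path from any $\mathsf S_i$ reads all of $\mathsf w^*$. Indeed, a path enters $\mathsf S_i$ only after a multiple of $2^i$ letters. The next letter that is at least $i$ is then $i$, at an odd multiple of $2^{i-1}$. The path either enters some $\mathsf S_j$ with $j<i$, which preserves this property, or enters $\mathsf T_i$. In the latter case, the next letter that is at least $i$ exceeds $i$, and the path is blocked.

*2) The systems.* System $s\in\{+1,-1\}$ starts in one of $2k+1$ equally likely hidden modes and emits letters until the terminator. Let $\lambda=1/(4k)$. At each step, any probability not assigned below aborts the episode at zero cost.

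- In each of $k$ modes, the system starts at one state $\mathsf S_i$ with the hidden sign $-s$. It follows each outgoing edge with probability $\lambda$. On an edge of weight $\omega$, it keeps its sign with probability $1/2+\omega/4$ and flips it otherwise.
- In one mode, the sign is fixed at $s$, and each letter is emitted with probability $\lambda/4$.
- In checking mode $i=1,\dots,k$, the letters that are at least $i$ must alternate between $i$ and a larger letter, starting with $i$. Each permitted letter is emitted with probability $\lambda$.

Each automaton state has at most $2k$ outgoing edges and all weights lie in $[-1,1]$. The first claim follows.

After the terminator, the agent selects an action from $\{+,-,1,\dots,k\}$. In a signed mode, the cost is $1$ exactly when the action is the opposite of the final sign. In checking mode $i$, it is $1$ exactly when the action is $i$. All other costs are zero.

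The only word permitted by all checking modes is $\mathsf w^*$. After any other word, the agent secures cost $0$ by naming a checking mode that cannot have produced it. After $\mathsf w^*$, the feasible modes are all the checking modes and the mode with fixed sign. The only action with worst-case cost $0$ is then the sign $s$. This proves the second claim and shows that no strategy is optimal in both systems.

*3) The data are close.* Let us reveal to the learner the final sign or checking index of each completed episode. Only the conditional law of the sign depends on $s$. An edge of weight $\omega$ multiplies the expected sign by $\omega/2$. By (8),
$$\mathbb P_s(\mathsf w,+)-\mathbb P_s(\mathsf w,-)=\frac{s}{2k+1}\Big[(\lambda/4)^{|\mathsf w|}-(\lambda/2)^{|\mathsf w|}\big(2^{-|\mathsf w|}-2^{-T}\big)\Big]=\frac{s\,2^{-T}(\lambda/2)^{|\mathsf w|}}{2k+1}.$$
Since $(k+1)\lambda/2\le1/4$, summing over words shows that the two laws of an episode assign probabilities within $2^{-T}$ of each other to every event. Distinguishing them with probability $2/3$ requires at least $2^T/3$ episodes. ∎

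**Remark 4.** Every feasible observation history of these systems appears with high probability within $2^{O(T\log\log T)}$ episodes. Thus, for this family, no learner improves on the exhaustive pooling of histories in [1] by more than a factor of order $\log\log T$ in the exponent.

## VI. Conclusion

In this paper, we bounded the data needed for worst-case control with partial observations. For stable linear systems with convex disturbance sets, nondegenerate sensor noise, and training disturbances that approach their bounds, one trajectory of polynomial length in $1/\epsilon$ suffices for every horizon. For controllable and observable systems with $\alpha\ge1$, the optimal exponent is $(2\nu+1)\alpha$. Up to a logarithm, an infinite horizon then requires no more data than the hardest cost with horizon $2\nu+1$. Finite systems can instead require doubly exponential data in their number of states.

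Several questions remain open. Without controllability, we do not know whether $4n+1$ can be reduced to $2\nu+1$. Our linear lower bound uses a cost that depends on several outputs, and particular costs may need less data. Unstable systems and nonconvex disturbance sets are not covered by our analysis.

## Appendix A – Excitation and Identification

In this appendix, we prove the two estimates used in Theorem 3. We suppose that Assumptions 1–2 hold and that $\eta,\delta\in(0,1/2)$.

**Lemma 3.** *For $L\le4n+1$, a length $N=O(\eta^{-L\alpha}\log\frac1{\eta\delta})$ suffices for the record to be $(L,\eta)$-exciting with probability at least $1-\delta/2$.*

*Proof.* Take an $\eta/(4R)$-net of the unit sphere in $\mathbb R^{n+p}$ with $O(\eta^{-(n+p)})$ points. For each $w\in\mathcal W$, the map $\xi\mapsto h_{\mathcal W}(\xi)-\xi\cdot w$ is $2R$-Lipschitz. It thus suffices to verify Definition 1 with $\eta/2$ for all $L$-tuples from the net.

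Split the record into $\lfloor N/L\rfloor$ blocks. By (3), each block serves a given tuple with conditional probability at least $\pi=(\kappa(\eta/2)^\alpha)^L$. The tuple is missed with probability at most $\exp(-\pi\lfloor N/L\rfloor)$. A union bound completes the proof. ∎

**Lemma 4.** *A length $N=O(\eta^{-2}\log^3\frac1{\eta\delta})$ suffices to compute a strictly causal $\hat G$ of degree $O(\log\frac1\eta)$ with $\|\hat G-G\|\le\eta$, with probability at least $1-\delta/2$.*

*Proof.* Choose $M=O(\log\frac1\eta)$ with $\sum_{j>M}\|G_j\|\le\eta/2$, and let
$$\hat G_j=\frac1N\sum_{t=j}^{N-1}y_tu_{t-j}^\top,\qquad j=1,\dots,M.$$
Condition on the disturbances. Then $\mathbb E\hat G_j=(1-j/N)G_j$. Since $|y_t|$ and $\|G\|$ are $O(1)$, changing one input changes each entry of $\hat G_j$ by $O(1/N)$.

McDiarmid's inequality [22] states that a function of $N$ independent variables with differences bounded by $b$ deviates from its mean by more than $s$ with probability at most $2e^{-2s^2/(Nb^2)}$. A union bound over all entries gives, with probability at least $1-\delta/2$,
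$$\sum_{j\le M}\|\hat G_j-G_j\|=O\Big(M\sqrt{\log(2M/\delta)/N}+M/N\Big).$$
This is at most $\eta/2$ for the stated length. ∎
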